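# Necessary and sufficient conditions for a stochastic approximation procedure to converge under every predictable ordering of its adjustments

Claude

*Autonomous unpublished manuscript*

62L20, 60F15

Conditions are given for the almost sure convergence of a real stochastic iteration, in terms of the conditional distributions of its adjustments. No moments are assumed, and the theorem of Evans and Weber is a special case. When the distributions form a prescribed sequence, the conditions are necessary and sufficient for convergence under every predictable ordering of that sequence.

## 1. Introduction

The almost sure convergence of the procedure of Robbins and Monro [13] was proved by Blum [2], and more general schemes were treated by Dvoretzky [4] and Robbins and Siegmund [14]. Evans and Weber [5] dispensed with the regression function and placed their conditions on the adjustments themselves. They controlled the noise $Z_n$ by requiring $\sum E|Z_n|^p<\infty$ for some $p\in(1,2]$.

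Weaker requirements are known in various settings. Goodsell and Hanson [6] and Karandikar, Rao and Vidyasagar [8] allow errors with little more than a first moment, or less. Liu, Xie and Zhang [11] relax the summability hypothesis of [14] when the increments have square summable bounds. Nguyen, Nguyen, Nguyen and Maguluri [12] allow errors with a $p$-th moment and gains with $\sum a_n^p<\infty$, for any $p>1$. For non-random gains and subgaussian errors the noise is controlled if $\sum e^{-c/a_n}<\infty$ for all $c>0$ (Benaïm [1], Proposition 4.4). For a given gain sequence, the condition of Kushner and Clark [10] on the realised errors is also necessary in suitable settings (Kulkarni and Horn [9]).

The condition of Evans and Weber takes no account of the order of the steps, so it survives when the next step is chosen in the light of past results. In this note we find the exact condition with this property. Theorem 1 is a convergence theorem for an arbitrary real adapted sequence, and it contains the theorem of [5] and the main theorem of [12]. Theorem 2 shows that, for any prescribed sequence of adjustment distributions, its conditions are necessary and sufficient for convergence under all predictable orderings. We know of no earlier criterion of this kind.

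The necessity concerns all orderings together. For one fixed order less may suffice, and results such as that of [1] are not contained in ours.

## 2. Notation and Results

Let $\{X_n\}$ be real and adapted to a filtration $\{\mathcal F_n\}$, and write
$$X_{n+1}=X_n-V_n,\qquad n=0,1,\dots .$$
Let $E_n$ and $P_n$ denote conditioning on $\mathcal F_n$. The *outward adjustment* is $\zeta_n=-V_n\operatorname{sgn}X_n$, where $\operatorname{sgn}0=1$, and $\nu_n$ is its conditional distribution given $\mathcal F_n$. Put
$$\bar y=\max(-1,\min(y,1)),\qquad \chi(y)=\bar y+\bar y^2/2,\qquad m_n=E_n\bar\zeta_n .$$
For a distribution $\nu$, $0<z\le1$ and $q\ge2$, define
$$\gamma(\nu;z,q)=\Big(\nu(z,\infty)+\frac1q\int\chi(y/z)\,\nu(dy)\Big)^+ .\tag{1}$$
This combines the tail probability, truncated mean and truncated second moment of Kolmogorov's three series theorem. It is at most 2, it increases with $\nu$ in the stochastic order, and it vanishes for the point mass at 0.

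Given a sequence $(z_i,q_i)_{i\ge1}$ in $(0,1]\times[2,\infty)$, write $Q_i=q_1\cdots q_i$ and $Q_0=1$. A function $\Gamma(z,q)$ satisfies the **ladder condition** if
$$\sum_i z_i<\infty\quad\text{whenever}\quad \Gamma(z_i,q_i)\ge Q_{i-1}\ \text{ for all } i .$$
A family of distributions $\{\mu_k\}$ satisfies it if $\Gamma=\sum_k\gamma(\mu_k;\cdot,\cdot)$ does.

**THEOREM 1.** *Suppose that*

*(i) $V_n/(1+|X_n|)\to0$ almost surely;*

*(ii) for each $\epsilon>0$, the family $\{\nu_n:|X_n|>\epsilon\}$ almost surely satisfies the ladder condition;*

*(iii) $P\big(|X_n|\text{ has a limit in }(0,\infty),\ \sum|m_n|<\infty\big)=0$.*

*Then $X_n\to0$ almost surely.*

A *predictable ordering* is a random bijection $\pi:\{0,1,\dots\}\to\{1,2,\dots\}$ with $\pi(n)$ measurable for $\mathcal F_n$. A scheme is *driven by* $\{\mu_k\}$ if $\nu_n=\mu_{\pi(n)}$ for such a $\pi$.

**THEOREM 2.** *Let $\mu_1,\mu_2,\dots$ be arbitrary distributions on $\mathbb R$. Every scheme driven by $\{\mu_k\}$ converges to 0 almost surely if and only if*

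*(a) $\sum_k\mu_k(|y|>\epsilon)<\infty$ for each $\epsilon>0$;*

*(b) $\{\mu_k\}$ satisfies the ladder condition;*

*(c) $\sum_k|\int\bar y\,\mu_k(dy)|=\infty$.*

*If (b) fails, some scheme driven by $\{\mu_k\}$ has $\limsup|X_n|=\infty$ almost surely.*

Condition (i) prevents overshooting, and (iii) prevents the process from stalling away from 0. Condition (ii) replaces both the sign condition and the moment condition of [5]. Roughly speaking, $\Gamma(z,q)$ counts how often the available steps can lift the process by about $z$, with chance about $1/q$ per attempt. To climb rungs $i,i-1,\dots,1$ in succession, one must climb rung $i$ about $Q_{i-1}$ times.

Two facts follow directly from the definition. The ladder condition implies $\sup_q\Gamma(z,q)<\infty$ for each $z$, since otherwise we could take $z_i=z$ and choose the $q_i$ inductively. It holds if $\Gamma(z,q)\le Cz^{-p}$ for some $p>0$, since then $z_i^p\le C2^{1-i}$. Here and below $C$ is a finite constant, possibly random, which may change from line to line.

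**The theorem of Evans and Weber.** Let $M_n=E_nV_n$ and $Z_n=V_n-M_n$. The hypotheses of [5] are that $\sum E|Z_n|^p<\infty$ for some $p\in(1,2]$ and that, almost surely:

- for each $\epsilon>0$, $X_nM_n\ge0$ for all large $n$ with $|X_n|>\epsilon$;
- $M_n/(1+|X_n|)\to0$;
- $\sum|M_n|=\infty$ if $0<\liminf|X_n|\le\limsup|X_n|<\infty$.

Then $Z_n\to0$, so (i) holds. We have
$$\chi(y)\le y+|y|^r,\qquad 1<r\le2.\tag{2}$$
Hence $\gamma(\nu_n;z,q)\le2z^{-p}E_n|Z_n|^p$ when $X_nM_n\ge0$ and $X_n\neq0$, which gives (ii). If $|X_n|$ has a finite limit, then eventually $|M_n|\le1/2$, and so $\big||m_n|-|M_n|\big|\le2E_n|Z_n|^p$. This gives (iii).

**Vector iterations.** Let $x_{n+1}=x_n-a_n(f(x_n)+w_n)$ in $\mathbb R^d$, where $a_n>0$ is $\mathcal F_n$-measurable, $\sum a_n=\infty$ and $\sum a_n^p<\infty$ for some $p>1$. Suppose $E_nw_n=0$ and $|f(x_n)|^p+E_n|w_n|^p\le K(1+|x_n|)^p$. As in [12], let $\Phi$ be differentiable and lie between two positive multiples of $|x|^2$, with
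$$\Phi(x+h)\le\Phi(x)+\langle\nabla\Phi(x),h\rangle+K|h|^2,\qquad\langle\nabla\Phi,f\rangle\ge\Phi/K .$$
Put $L=\Phi^{1/2}$ and $r=\min(p,2)$. Since $|\nabla\Phi|^2\le4K\Phi$, the function $L$ is Lipschitz, and for $x\ne0$
$$L(x+h)\le L(x)+\langle\nabla L(x),h\rangle+C|h|^rL(x)^{1-r}.$$

Take $X_n=\log(1+L(x_n))$ and write $\zeta_n=\log(1+a_n\omega_n)$. Then $E_n|\omega_n|^p\le C$, which gives (i). Also $E_n\omega_n\le-c_\epsilon<0$ for large $n$ with $X_n>\epsilon$. For such $n$ and $u=a_n/z$, (2) gives $E_n\chi(\zeta_n/z)\le-c_\epsilon u+Cu^r$. This bound is negative for small $u$, and $\chi$ is bounded, so $\gamma(\nu_n;z,q)\le Cu^p$ and (ii) holds. Taking $z=1$ gives $m_n\le-c_\epsilon a_n/2$ for large $n$, and hence (iii). Thus $x_n\to0$, which includes Theorem 2.1 of [12].

**The Robbins–Monro procedure.** Here the criterion involves only the gains and the tail of the errors.

**COROLLARY.** *Let $f$ be measurable and continuous at 0, with $|f(x)|\le K(1+|x|)$ and $\inf_{|x|>\epsilon}f(x)\operatorname{sgn}x>0$ for each $\epsilon>0$. Let $\xi_n$ be $\mathcal F_{n+1}$-measurable, independent of $\mathcal F_n$, and distributed as a non-degenerate variable $\xi$ with mean 0. Let $b_k>0$, $b_k\to0$ and $\sum b_k=\infty$. Then*
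$$X_{n+1}=X_n-b_{\pi(n)}(f(X_n)+\xi_n)$$
*converges to 0 almost surely for every predictable ordering $\pi$ if and only if*
$$\Lambda(z,q)=\sum_k\big(P(b_k|\xi|>z)-q^{-1}\min(b_k/z,1)\big)^+$$
*satisfies the ladder condition.*

For example, let $b_k=k^{-1/p}$ with $p\ge1$. Then $\sup_q\Lambda(z,q)=\sum_kP(|\xi|^p>kz^p)$, so the criterion is $E|\xi|^p<\infty$. A less evident case is worked out after the proofs.

The order does matter. Take $\xi=\pm1$ and $b_k=1/(\log k\log\log k)$ for large $k$. The condition of [1] holds, but the choice $z_i=b_{2^i}/2$, $q_i=2$ shows that the ladder condition fails.

The proofs rest on three lemmas. The first uses Graham's rule for sharing jobs among machines [7]. The second uses a Lyapunov function that is flat near the target, as do [11] and [12], but ours is rebuilt at each step from the distributions met so far. The third is a gambling argument in the spirit of Dubins and Savage [3]. For a real sequence $\{\zeta_n\}$ put
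$$R=\limsup_{m\to\infty}\ \sup_{n\ge m}\,(\zeta_m+\dots+\zeta_n).$$

**LEMMA 1.** *(a) Suppose $\sum z_i=\infty$ and $A\,\Gamma(z_i,q_i)\ge Q_{i-1}^\theta$ for all large $i$, where $A,\theta>0$. Then for each $K\ge1$ there is another sequence with $\sum z_i=\infty$ and $\Gamma(z_i,q_i)\ge Q_{i-1}^K$ for all $i$.*

*(b) If $\Gamma_1$ and $\Gamma_2$ satisfy the ladder condition, so do $\Gamma_1+\Gamma_2$, $\Gamma_1(z,2)$ and $A\Gamma_1(\eta z,Aq)$, where $0<\eta\le1\le A$.*

**Proof.** (a) Take an integer $r\ge2K/\theta$. Distribute the indices in turn among $r$ classes, putting $i$ in a class whose product of $q$'s so far is least. That product is at most $Q_{i-1}^{1/r}$. Since $Q_{i-1}\ge2^{i-1}$, we have $\Gamma(z_i,q_i)\ge Q_{i-1}^{K/r}$ for large $i$. One class has $\sum z_i=\infty$. Take it, omitting finitely many terms.

(b) Omitting terms, or replacing $q_i$ by 2, only decreases the products. For the sum, split the indices according to which summand is larger and apply (a). For the last function, use $Aq\le q^{1+\log_2A}$ and (a). ∎

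**LEMMA 2.** *Let $\zeta_n$ be any $\mathcal F_{n+1}$-measurable variables, with conditional distributions $\nu_n$ given $\mathcal F_n$. If $\{\nu_n\}$ almost surely satisfies the ladder condition, then $R\le0$ almost surely.*

**Proof.** *Step 1: heights.* Let $\gamma^*(\nu;z,q)=\max_{2\le q'\le q}\gamma(\nu;z,q')$. The bracket in (1) is affine in $1/q$, so $\gamma^*(\nu;z,q)\le\gamma(\nu;z,2)+\gamma(\nu;z,q)$. For $n\le\infty$ put $\Gamma_n=\sum_{j\le n}\gamma^*(\nu_j;\cdot,\cdot)$. By Lemma 1(b), $\Gamma_\infty$ almost surely satisfies the ladder condition.

Let $B=2^{15}$. For an integer $\sigma\ge0$, consider the finite, possibly empty, sequences of powers of two $z_i\le1$ and integers $l_i\ge1$ such that
$$\Gamma_n(z_i,B^{l_i})\ge2^{(\sigma+l_1+\dots+l_{i-1})/2}\quad\text{for each } i .$$
Let $h_n(\sigma)$ be the smaller of 1 and the supremum of $\sum z_i$ over these sequences. It is $\mathcal F_n$-measurable, non-decreasing in $n$ and non-increasing in $\sigma$. For finite $n$ it vanishes when $\sigma$ is large.

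Moreover $h_\infty(\sigma)\to0$ almost surely. Otherwise we could join end to end finite sequences with sums bounded away from 0, choosing each for $\sigma$ equal to the total of the $l$'s already used. This would contradict the ladder condition, by Lemma 1(a) with $\theta=1/30$.

By prefixing the pair $(z,l)$ to a sequence, we see that for a power of two $z\le1$,
$$h_n(\sigma)<1\ \text{ and }\ z>h_n(\sigma)-h_n(\sigma+l)\quad\Longrightarrow\quad\Gamma_n(z,B^l)<2^{\sigma/2}.\tag{3}$$

*Step 2: the Lyapunov function.* For $y\ge0$ define
$$H_n(y)=1152\sum_{t\ge0}\big(h_n(t)-h_n(t+1)+(t+1)^{-2}\big)\frac{y}{y+2^{-t}} .$$
This function is strictly increasing and concave, with $H_n(0)=0$ and $-yH_n''\le2H_n'$. In particular $y^2H_n'(y)$ is non-decreasing. Summation by parts shows that $H_n(y)$ is non-decreasing in $n\le\infty$, and $H_\infty(0+)=0$ by dominated convergence.

The fraction in the sum is at least $1/2$ when $y\ge2^{-t}$, and at most $1/3$ when $y\le2^{-t-1}$. Hence $H_n(2^{-\sigma})\ge576\,h_n(\sigma)$, and
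$$H_n(2^{-\sigma})-H_n(y)\ge192\big(h_n(\sigma)-h_n(\sigma+l)+(\sigma+1)^{-2}\big)\quad\text{if } l\ge1,\ y\le2^{-\sigma-l}.\tag{4}$$

Fix $\delta\in(0,1]$ and put $g_n(x)=H_n^{-1}(\min(x^+,\delta))$. Then $g_{n+1}\le g_n\le1/4$, and $\inf_ng_n(\delta)>0$ almost surely.

*Step 3: one adjustment.* Let $x\in[0,\delta]$ be $\mathcal F_n$-measurable. In this step write $H,g,\zeta$ for $H_n,g_n,\zeta_n$, and let $G=H^{-1}$. Put
$$y=\max(g(x),2^{-n}g(\delta)),\qquad x'=H(y)\in[x,\delta].$$
Let $S$ be the set of integers $\sigma$ with $2y\le2^{-\sigma}<4g(\delta)$. Its largest element $s$ satisfies $2y\le2^{-s}<4y$. For $\sigma\in S$, concavity gives $H(2^{-\sigma})\le4$, and so $h_n(\sigma)<1$. Define
$$l_\sigma=s-\sigma+1,\qquad\Delta_\sigma=H(2^{-\sigma})-H(y).$$
Let $z_\sigma$ be the power of two in $(\Delta_\sigma/192,\Delta_\sigma/96]$, and let $\gamma_\sigma=\gamma^*(\nu_n;z_\sigma,B^{l_\sigma})$. We claim that
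$$E_ng(x+\zeta)\le g(x)+2^{-n}+3\sum_{\sigma\in S}2^{-\sigma}\gamma_\sigma .\tag{5}$$

Let $\rho=yH'(y)$ and $z=z_s$. Since $H'$ decreases and $u^2H'(u)$ increases, both $H(2y)-H(y)$ and $H(y)-H(y/2)$ are at least $\rho/2$, and $\Delta_s\le3\rho$. Thus $\rho/384<z\le\rho/32$, and $G$ maps $[x'-z,x'+z]$ into $[y/2,2y]$. On that interval
$$G''\le\frac{2}{G\,H'(G)^2}\le\frac{16y}{\rho^2},$$
while $G'(x')=y/\rho$. Put $w=\zeta/z$ and $\beta=yz/\rho$, so that $y/384<\beta\le y/32$. Taylor's theorem gives
$$G(x'+z\bar w)\le y+\beta(\bar w+\bar w^2/4).$$

If $\zeta\le z$, then $g(x'+\zeta)\le G(x'+z\bar w)$. If $\zeta>z$, let $\sigma$ be the least element of $S$ with $\zeta>z_\sigma$. Either $\sigma-1\in S$ and $\zeta\le\Delta_{\sigma-1}$, or $2^{1-\sigma}\ge4g(\delta)$. In both cases $g(x'+\zeta)\le2^{1-\sigma}$. So, with $m=E_n\bar w$ and $v=E_n\bar w^2$,
$$E_ng(x+\zeta)\le y+\beta(m+v/4)+2\sum_{\sigma\in S}2^{-\sigma}P_n(\zeta>z_\sigma).\tag{6}$$

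For $z'\ge z$ we have $\chi(\zeta/z')\ge(z/z')\bar w-\bar w^2$, as is seen by treating $\zeta\ge-z$ and $\zeta<-z$ separately. Since $z_\sigma\ge z$, (1) yields
$$P_n(\zeta>z_\sigma)\le\gamma_\sigma+B^{-l_\sigma}(m^-+v).$$
Also $2^{-\sigma}<2^{l_\sigma+1}y$, so
$$2\sum_{\sigma\in S}2^{-\sigma}B^{-l_\sigma}\le\frac{8y}{B-2}\le\frac\beta6 .$$
Finally let $t=m+v/2=E_n\chi(\zeta/z)$. Then $m^-\le t^-+v/2$, and therefore
$$m+v/4+(m^-+v)/6\le t^+\le2\gamma_s .$$
Substituting in (6), and using $2\beta\le2^{-s}$, proves (5).

*Step 4: the total cost.* Apply Step 3 along any adapted sequence $x_n\in[0,\delta]$, restoring the suffix $n$. Fix $\sigma$ and put $\epsilon=(\sigma+1)^{-2}$. Classify the times $n$ with $\sigma\in S_n$ by the value of $z_{n,\sigma}$ and the integer part of $H_n(y_n)/\epsilon$. By (4), $\epsilon<z_{n,\sigma}\le1$, so there are at most $2(\sigma+1)^4$ classes.

Take a finite set of times from one class, with common value $z$. Let $N$ be its last member, and let $j$ be a member at which $l_{n,\sigma}$ takes its largest value $l$. Then $y_j\le2^{-\sigma-l}$, and
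$$H_N(y_N)\le H_j(y_j)+\epsilon\le H_N(y_j)+\epsilon .$$
By (4) it follows that
$$z>\Delta_{N,\sigma}/192\ge h_N(\sigma)-h_N(\sigma+l).$$
By (3), the sum of $\gamma_{n,\sigma}$ over the set is at most $\Gamma_N(z,B^l)<2^{\sigma/2}$. Consequently
$$\sum_n\sum_{\sigma\in S_n}2^{-\sigma}\gamma_{n,\sigma}\le\sum_{\sigma\ge0}2(\sigma+1)^42^{-\sigma/2}<\infty .\tag{7}$$

*Step 5: conclusion.* Let $Y_0=0$. If $Y_n+\zeta_n<\delta$, put $Y_{n+1}=(Y_n+\zeta_n)^+$. Otherwise put $Y_{n+1}=0$ and call $n$ a reset. Then
$$g_{n+1}(Y_{n+1})\le g_n(Y_n+\zeta_n)-g_n(\delta)1\{n\text{ is a reset}\}.$$
Take expectations and sum, using (5) and (7). We find that $\sum g_n(\delta)1\{n\text{ is a reset}\}$ has finite mean, so almost surely there are finitely many resets. After the last one, $\zeta_m+\dots+\zeta_n\le Y_{n+1}-Y_m<\delta$. As $\delta$ is arbitrary, $R\le0$. ∎

**LEMMA 3.** *Suppose $\{\mu_k\}$ fails the ladder condition. Then there is a rule choosing $\pi(n)$ from $\zeta_0,\dots,\zeta_{n-1}$, and using each index once, with the following property. If each $\zeta_n$ has conditional distribution $\mu_{\pi(n)}$ given its predecessors, then $R=\infty$ almost surely.*

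**Proof.** By Lemma 1(a) there is a sequence with $\sum z_i=\infty$ and $\Gamma(z_i,q_i)\ge Q_{i-1}^8$. Let $\gamma_{ik}=\gamma(\mu_k;z_i,q_i)$. Choose finite sets $I_i$ on which $\gamma_{ik}>0$, with $\sum_{k\in I_i}\gamma_{ik}\ge Q_{i-1}^8/2$.

Label the indices $k$ independently, giving label $i$ with probability $2^{-i}$, and let $J_i$ consist of the members of $I_i$ with label $i$. The variance of $\sum_{k\in J_i}\gamma_{ik}$ is at most twice its mean. By Chebyshev's inequality and the Borel–Cantelli lemma, we can fix a labelling and an $i_0$ for which the disjoint sets $J_i$ satisfy
$$\sum_{k\in J_i}\gamma_{ik}\ge2^{-i-2}Q_{i-1}^8,\qquad i>i_0 .\tag{8}$$

A *trial at rung $i$* starts from $u=0$. It takes the unused indices $k\in J_i$ in order, each time adding $\zeta/z_i$ to $u$ and incurring a charge $\gamma_{ik}$. It stops when $u\ge1/2$ (success) or $u\le-1/2$ (failure). For the moment, imagine that $J_i$ is replenished whenever it runs out.

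Let $U(u)=e^{2u}$ for $u<1/2$, and $U(u)=11q_i$ otherwise. For $|u|<1/2$ and all $w$,
$$U(u+w)-U(u)\ge2e^{2u}\big(\chi(w)+q_i1\{w>1\}\big).$$
If $u+w<1/2$, then $w<1$ and this follows from $e^{2w}\ge(1+\bar w)^2$. Otherwise it follows from $11q_i\ge e(4+2q_i)$. So using $k$ raises the conditional mean of $U$ by at least $2q_i\gamma_{ik}/e$. Since $U$ is bounded, the expected charge is finite and the trial ends almost surely.

Let $p$ and $\kappa$ be the trial's probability of success and expected charge, given the past at its start. Optional stopping gives $11q_ip+e^{-1}-1\ge2q_i\kappa/e$, whence
$$p\ge1/(18q_i)\ge q_i^{-6},\qquad\kappa\le15p .\tag{9}$$

Choose $i_0<i_1<\cdots$ with $\sum_{i_{r-1}<i\le i_r}z_i\ge2r$. In stage $r$, make trials at rungs $i_r,i_r-1,\dots,i_{r-1}+1$ in turn, returning to rung $i_r$ after any failure, until all succeed consecutively. By (9), a success at rung $i$ leads to completion without further failure with conditional probability at least $Q_{i-1}^{-6}$. The expected number of successes at rung $i$ is therefore at most $Q_{i-1}^6$, and the expected total charge there is at most $15Q_{i-1}^6$. By (8) and Markov's inequality, $J_i$ needs replenishing with probability at most $240\cdot2^{-i}$.

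The actual rule abandons a stage if replenishment is needed. After each stage it uses up the rest of that stage's sets $J_i$, and then the least unused index outside $\bigcup_{i>i_0}J_i$, if there is one. Thus each index is used once. Almost surely all but finitely many stages are completed, and the $\zeta_n$ in the final run of a completed stage $r$ sum to at least $r$. ∎

**Proof of Theorem 1.** Fix $\epsilon>0$. By (i), for large $n$ we have $|X_{n+1}|=|X_n|+\zeta_n$ when $|X_n|>\epsilon$, and $|X_{n+1}|\le2\epsilon$ otherwise. Apply Lemma 2 to $\zeta_n1\{|X_n|>\epsilon\}$. Going back from time $n$ to time $m$, or to the last intervening visit to $[-\epsilon,\epsilon]$, we obtain
$$|X_n|\le\max(|X_m|,2\epsilon)+\epsilon$$
for all large $m$ and all $n>m$. As $\epsilon$ is arbitrary, $|X_n|$ converges almost surely to a finite limit.

To identify the limit, put
$$v_n=E_n\bar\zeta_n^2,\qquad t_n=m_n+v_n/2,\qquad W_n=\exp\Big(\tfrac12\sum_{j<n}\bar\zeta_j1\{|X_j|>\epsilon\}\Big).$$
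Since $e^{y/2}\le1+y/2+y^2/6$ for $|y|\le1$,
$$E_nW_{n+1}\le W_n\big(1+(t_n/2-v_n/12)1\{|X_n|>\epsilon\}\big).$$
By (ii), $\sum t_n^+1\{|X_n|>\epsilon\}\le2\Gamma(1,2)<\infty$.

We use the following part of the theorem of [14]. If non-negative adapted sequences satisfy $E_nW_{n+1}\le(1+\alpha_n)W_n-\beta_n$ and $\sum\alpha_n<\infty$ almost surely, then $\sum\beta_n<\infty$ almost surely. Here it gives
$$\sum W_n(t_n^-+v_n)1\{|X_n|>\epsilon\}<\infty .$$
On the event $\{\lim|X_n|>\epsilon\}$ we have $\bar\zeta_n=|X_{n+1}|-|X_n|$ eventually, so $W_n$ has a positive limit. Hence $\sum|m_n|<\infty$ on this event, which is therefore null by (iii). ∎

**Proof of Theorem 2.** Under (a), the expected number of $n$ with $|V_n|>\epsilon$ is finite, so (i) holds. Conditions (b) and (c) give (ii) and (iii), and Theorem 1 applies.

Conversely, any sequence $\{\zeta_n\}$ defines a scheme by $X_{n+1}=X_n+\zeta_n\operatorname{sgn}X_n$, and then $|X_{n+1}|\ge|X_n|+\zeta_n$. If (b) fails, the ordering of Lemma 3 gives $\limsup|X_n|=\infty$.

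For the other conditions take independent $\zeta_n$ in the natural order. If (a) fails, then $V_n\not\to0$ by the Borel–Cantelli lemma. If (a) and (b) hold but (c) fails, then $\Gamma(1,2)<\infty$ gives $\sum_k\int\bar y^2\mu_k(dy)<\infty$. So $\sum\zeta_n$ converges by the three series theorem, and for a large constant $X_0$ we have $\inf X_n\ge1$ with positive probability. ∎

**Proof of the Corollary.** For $d>0$, let $\Gamma^\pm_d$ be the function associated with the distributions of $b_k(\pm\xi-d)$. We compare it with $\Lambda$ term by term. With $y=z/b_k$, the respective terms are
$$\gamma^\pm(y,q)=\big(P(\pm\xi-d>y)+\psi^\pm(y)/q\big)^+,\qquad\lambda(y,q)=\big(P(|\xi|>y)-\min(1/y,1)/q\big)^+,$$
where $\psi^\pm(y)=E\chi((\pm\xi-d)/y)$. We have $|\psi^\pm(y)|\le C\min(1/y,1)$, and $y\psi^\pm(y)\to-d$ as $y\to\infty$ by dominated convergence. Choose $y_0$ so that $\psi^\pm(y)\le-d/(2y)$ for $y\ge y_0$. Fix $y_1>0$ with $p_1=P(|\xi|>y_1)>0$.

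Let $\eta=\min(1,y_1/y_0)$ and let $A$ be large. For $y\ge y_0$ we have $\gamma^\pm(y,q)\le\lambda(\eta y,Aq)$. For $y<y_0$ we have $\lambda(\eta y,Aq)\ge p_1/2$. Hence
$$\Gamma_d^\pm(z,q)\le A\Lambda(\eta z,Aq).$$

Suppose $\Lambda$ satisfies the ladder condition, and take $d=\inf_{|x|>\epsilon}|f(x)|$. When $|X_n|>\epsilon$ we have $\zeta_n\le b_{\pi(n)}(-\xi_n\operatorname{sgn}X_n-d)$, so (ii) follows from Lemma 1(b). Also $m_n\le-d\,b_{\pi(n)}/2$ for large such $n$, which gives (iii). Finally $\sum_kP(b_k|\xi|>z)=\sup_q\Lambda(z,q)<\infty$ gives (i).

For the converse take $d=y_1/2$. Then
$$\gamma^+(y/2,Aq)+\gamma^-(y/2,Aq)\ge P\big(|\xi|>\max(y,y_1)\big)-\frac{C\min(1/y,1)}{Aq}.$$
For large $A$, the left side is thus at least $\lambda(y,q)$ when $y\ge y_1$, and at least $p_1/2$ otherwise. So $\Lambda(z,q)\le A(\Gamma_d^++\Gamma_d^-)(z/2,Aq)$.

If $\Lambda$ fails the ladder condition, then by Lemma 1(b) so does one of $\Gamma_d^\pm$, say $\Gamma_d^-$. Order the gains by Lemma 3. On the event $\{X_n\to0\}$ we eventually have $X_{n+1}-X_n\ge b_{\pi(n)}(-\xi_n-d)$, which is incompatible with $R=\infty$. Hence $P(X_n\to0)=0$. ∎

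**An example.** In the Corollary, let $b_k$ be non-increasing. Suppose that $-\log P(|\xi|>y)$ lies between two positive multiples of $y^{1/\alpha}$ for large $y$, where $\alpha\ge1$. Then the criterion is
$$\sum_{k\ge2}b_k(\log k)^{\alpha-1}/k<\infty .\tag{10}$$
To see this, put $b(v)=b_{\lceil e^v\rceil}$. Then (10) is equivalent to $\int_1^\infty b(v)v^{\alpha-1}dv<\infty$, and to $\sum2^{i\alpha}b(2^i)<\infty$.

If (10) fails, take $q_i=e^{2^i}$ and $z_i=\min(1,\epsilon2^{i\alpha}b(2^i))$ with $\epsilon$ small. For large $i$ we have $P(b_k|\xi|>z_i)\ge q_i^{-1/2}$ whenever $k\le\lceil q_i\rceil$. Thus $\Lambda(z_i,q_i)\ge q_i^{1/2}-1$, while $Q_{i-1}\le q_i$. By Lemma 1(a) the ladder condition fails.

If (10) holds, suppose $\Lambda(z_i,q_i)\ge Q_{i-1}$ for all $i$, and put $r_i=\log q_i$ and $s_i=\log Q_{i-1}$. For large $i$, some $k>Q_{i-1}/2$ contributes more than $k^{-2}$ to $\Lambda(z_i,q_i)$. The tail bound then gives $z_i\le Cb_k\min(r_i,\log k)^\alpha$. Let $u=\min(\log k,s_{i+1})$, so that $u\ge s_i-\log2$. The interval $[s_i,s_{i+1}]\cap[u/2,2u]$ has length at least $\min(r_i,u/2)$, and therefore
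$$z_i\le Cb(u)u^{\alpha-1}\min(r_i,u)\le C\int_{s_i}^{s_{i+1}}b(v/2)v^{\alpha-1}dv .$$
Summing over $i$ gives $\sum z_i<\infty$.
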